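# The Exact Range of Distributional Shapley Values under Sub-Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

The distributional Shapley value (DShapley) prices a data point by its average contribution to models trained on random samples. For least squares with Gaussian inputs, Kwon, Rivas and Zou expressed it through the Mahalanobis distance and the error of the point. For sub-Gaussian inputs, they bounded it using the same two quantities. We determine how accurate such formulas can be. Let $p$ be the dimension, $\kappa$ the variance proxy, and $q$ the smallest sample size at which a model is trained. When $q$ exceeds $\kappa p$ by a constant factor, the value of every point outside an explicit band of errors lies asymptotically between the Gaussian formulas for dimensions $0$ and $\kappa p$. For $\kappa\ge 4/3$, a single distribution realizes this whole interval. In high dimension, the best formula using moments of order at most $2k+1$ has relative error $\rho^k$ up to a factor $O(k)$, with an explicit $\rho$. When $q$ is below $\kappa p$ by a constant factor, no fixed number of moments determines the value within a bounded factor.

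## 1 Introduction

Data valuation asks how much each training point contributes to a learned model. Data Shapley answers this with the Shapley value of a game played by the points (Ghorbani and Zou, 2019; Jia et al., 2019). DShapley removes the dependence on one dataset by drawing the other players from the data distribution (Ghorbani et al., 2020). Evaluating it by repeated retraining is slow, which makes the analytic expressions of Kwon et al. (2021) attractive. In linear regression, they need only the second moment matrix of the inputs.

These expressions are exact only for Gaussian inputs, however. For sub-Gaussian inputs, Kwon et al. (2021, Theorem 3) give upper and lower bounds, and their experiments show that the two can rank data quite differently. It has not been known how much of this gap comes from the proof, or whether a few more moments would remove it.

We answer both questions for least squares. **Optimal bounds:** we find the interval of possible values, including its constants, and construct a distribution that fills it. **Limits of moment formulas:** we prove a lower bound for every formula based on finitely many moments, and an upper bound with the same exponential rate. This rate degenerates at $q=\kappa p$, below which such formulas have no bounded approximation ratio.

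**Related works** Tamine et al. (2026) and Liu et al. (2026) study Shapley values as the number of players grows. In our setting the dimension may be proportional to the size of the coalitions that dominate the value. Khani and Assent (2026) show that finitely many moments do not give exact attributions in the game whose payoff is a maximum.

The bounds of Kwon et al. (2021) come from extreme singular values. Webb and Lynch-Davies (2027) recently proved the optimal bounds $\sqrt n\pm\sqrt{\kappa p}$ for these, so the threshold $n=\kappa p$ for good conditioning is theirs. Even with their result, the singular value argument leaves a relative gap of order $\sqrt{p/q}$ in DShapley. We show that the true gap has order $p/q$, and we identify its endpoints. Like them, we use the one-sided inequality of Hsu et al. (2012) and build on the randomly zeroed Gaussian rows of Vershynin (2012, Remark 5.42).

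El Karoui and Kösters (2011) analyze quadratic forms in inverse covariance matrices for elliptical-type models. We borrow their combination of martingale, leave-one-out and Lindeberg arguments, and apply it to arbitrary sub-Gaussian rows, whose quadratic forms need not concentrate. Mourtada (2022) studies the inverse moments behind the risk of least squares. Pairing polynomial approximation with moment matching is a classical lower bound technique (Lepski et al., 1999).

## 2 Preliminaries

Let $X\sim P$ in $\mathbb R^p$ have nonsingular $\Sigma_X=\mathbb E[XX^T]$. Assume $\mathbb E[Y\mid X]=X^T\beta$ and $\mathrm{Var}(Y\mid X)=\sigma^2>0$. With $\hat\beta_S$ the least squares estimator on $S$, the utility is
$$U_{q,0}(S)=\Big(C_{\rm lin}-\int (y-x^T\hat\beta_S)^2\,dP_{X,Y}\Big)\mathbb 1(|S|\ge q),\qquad q\ge p+3 .$$
For $m\ge q$, the DShapley of $(x^*,y^*)$ is its expected marginal contribution to an i.i.d. sample whose size is uniform on $\{0,\dots,m-1\}$. We denote it by $\nu_P$. The constant $C_{\rm lin}$ shifts all values equally. As in Proposition 1 of Kwon et al. (2021), we fix it so that a point with $x^*=0$ has value zero.

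For $x^*\neq0$, put $D=x^{*T}\Sigma_X^{-1}x^*$, $e^*=y^*-x^{*T}\beta$ and $u=\Sigma_X^{-1/2}x^*/\sqrt D$. For i.i.d. copies $\tilde X_i$ of $\tilde X=\Sigma_X^{-1/2}X$, let
$$R_n=\Big(\sum_{i\le n}\tilde X_i\tilde X_i^T\Big)^{-1},\qquad a_n=u^TR_nu,\qquad b_n=u^TR_n^2u .$$
In this notation, their Proposition 1 for least squares reads
$$\nu_P=\frac1m\sum_{n=q-1}^{m-1}\mathbb E\Big[\frac{b_n}{a_n}\,\varphi\Big(\frac1{a_n}\Big)\Big],\qquad \varphi(t)=D\,\frac{(2\sigma^2-e^{*2})t+D\sigma^2}{(t+D)^2}. \tag{1}$$
For a real number $0\le d<q-1$, we define the *Gaussian formula in dimension $d$* by
$$\Phi(d)=\frac1m\sum_{n=q-1}^{m-1}\frac{n}{(n-d)^2}\,\varphi(n-d).$$
Up to an additive constant, $\Phi(p)$ is the large-sample form of their Theorem 2, with each chi-squared variable replaced by $n-p$.

**Definition 1 (Input class).** For $\kappa\ge1$, the class $\mathcal P_\kappa$ consists of the laws with second moment matrix $\Sigma_X$ such that, for all unit vectors $v$ and all $t>0$,
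$$\text{(A1)}\quad \mathbb E\cosh(t\,v^T\tilde X)\le e^{\kappa t^2/2},\qquad\qquad \text{(A2)}\quad \mathbb P(|v^T\tilde X|\le t)\le e^{\sqrt q}\,t .$$

We fix $\delta\in(0,1)$ and write
$$\lambda=\frac{\kappa p}{q-1},\qquad \eta=\frac{\sqrt p}{q}.$$
The constants $c,C,q_0$ and those in $O(\cdot)$ depend only on $\kappa$, $\delta$ and any displayed subscripts. In particular, they do not depend on $m$ or on the point being valued.

## 3 Distributional Shapley values beyond Gaussian inputs

Sec. 3.1 gives the optimal bounds based on second moments. Sec. 3.2 allows higher moments, and Sec. 3.3 treats $q<\kappa p$.

### 3.1 The range of values when inputs are sub-Gaussian

**Definition 2.** A point with $x^*\ne0$ is *helpful* if $e^{*2}\le2\sigma^2$. When $\lambda<1$, it is *harmful* if $(e^{*2}-2\sigma^2)(q-1-\kappa p)\ge De^{*2}$.

**Theorem 1 (Optimal bounds for DShapley).** Suppose $\lambda\le1-\delta$ and $q\ge q_0$, and let the point be helpful or harmful.

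(a) For every $P\in\mathcal P_\kappa$, the numbers $\nu_P$, $\Phi(0)$ and $\Phi(\kappa p)$ have the same sign, and
$$(1-C\eta)\,|\Phi(0)|\;\le\;|\nu_P|\;\le\;(1+C\eta)\,|\Phi(\kappa p)| .$$

(b) Let $p\ge3$. There is $P\in\mathcal P_\kappa$, not depending on $D$, $e^*$ or $m$, with $\nu_P=(1+O(\eta))\Phi(\kappa p)$ in some direction $u$. If $\kappa\ge4/3$, the same $P$ has $\nu_P=(1+O(\eta))\Phi(0)$ in another direction, and it takes every intermediate value as $u$ varies.

The interval has relative width of order $p/q$, and the error $\eta$ is smaller by a factor $\sqrt p$. Hence for $\kappa\ge4/3$ and large $p$, neither endpoint can be moved by a fixed fraction of the width. The extremes occur under one distribution. So even a formula that knows $P$ cannot do better if it sees the point only through $D$ and $e^*$.

**The assumptions in Theorem 1** Every sub-Gaussian input satisfies (A1) for some $\kappa$. Some condition like (A2) is needed, because least squares is not almost surely defined when $P$ charges a hyperplane (Mourtada, 2022). Ours allows marginal densities of order $e^{\sqrt q}$. When $D$ is small compared with $q$, the points excluded by Definition 2 form a narrow band just above $e^{*2}=2\sigma^2$, where the value changes sign. Lemma 5(iii) gives bounds for these points too, but we do not claim that they are optimal.

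**Example 1 (A sixfold difference).** Let $\kappa=2$, $q=3p\to\infty$, $m/q\to\infty$ and $D=o(p)$, and fix $e^{*2}\neq2\sigma^2$. Comparing sums with integrals gives
$$\Phi(d)/\Phi(0)\sim\frac{1-d/(2q)}{(1-d/q)^2}.$$
Two points with equal Mahalanobis distance and equal error can therefore differ in value by a factor of $6$, and by no more. The Gaussian formula assigns both of them $\frac{15}8\Phi(0)$. For the first summand of (1), the exact factor is $27$, while optimal singular value bounds leave the factor $(\sqrt3+\sqrt2)^8\approx9600$.

### 3.2 Formulas that use higher moments

For $k\ge1$, define
$$\mathcal E_k=\sup\frac{|\nu_P-\nu_{P'}|}{|\nu_P|+|\nu_{P'}|},$$
where the supremum is over $P,P'\in\mathcal P_\kappa$ whose mixed moments agree through order $2k+1$. The best guess for a number in $[A,B]\subset(0,\infty)$ has relative error $(B-A)/(B+A)$. Thus $\mathcal E_k$ is the smallest worst-case relative error of any rule that knows the point, $\beta$, $\sigma$ and these moments.

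**Theorem 2 (Optimal rate for moment formulas).** In the setting of Theorem 1, suppose also that $\kappa>1$, $p\ge3$ and $D\le q$. Let
$$\rho=\rho(\lambda)=\frac{1-\sqrt{1-\lambda}}{1+\sqrt{1-\lambda}} .$$
Then, for every $k\ge1$,
$$\frac ck\,\rho^k-C\eta\;\le\;\mathcal E_k\;\le\;Ck\rho^k+C_k\eta .$$

If $p\to\infty$ with $\lambda$ fixed, then $\eta\to0$, so no fixed number of moments gives a consistent formula. In this limit, relative error $\varepsilon$ is reached exactly when
$$k=(1+o(1))\frac{\log(1/\varepsilon)}{\log(1/\rho)}\qquad(\varepsilon\to0).$$
The corresponding moment tensor has order $p^{2k}$ entries.

The two laws in our lower bound differ by an exchange of two coordinates. They rank the same two points in opposite orders, so the error is not a common rescaling of all values. The condition $D\le q$ holds with high probability for $x^*\sim P$, by (2) below.

### 3.3 Values below the threshold

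The rate $\rho$ tends to one as $q$ decreases to $\kappa p$. Below this point there is no bounded approximation ratio.

**Theorem 3 (No approximation below the threshold).** Fix $k\ge1$. Suppose $p+3\le q\le(1-\delta)\kappa p$ and $q\ge q_0$, and let the point be helpful with $1\le D\le q$. For every $\varepsilon\in[e^{-2\sqrt q},q^{-2}]$, there are $P,P'\in\mathcal P_\kappa$ whose moments agree through order $2k+1$ and which satisfy
$$\frac{\nu_P}{\nu_{P'}}\ge\frac{c_k}{\varepsilon q^3}.$$
Both laws are mixtures of $\mathcal N(0,t\Sigma_X)$ over $t\in[\varepsilon,\kappa]$. When $k=1$, the law $P'$ is Gaussian.

The theorem covers $q=p+3$, the smallest choice allowed in the Gaussian formula of Kwon et al. (2021), for every $\kappa>1$ and large $p$. The large value comes from typical samples of size $q-1$, and it already appears at the polynomial scale $\varepsilon=q^{-4}$.

## 4 Concluding remarks

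For least squares, the ratio $\kappa p/q$ decides whether moments give a bounded approximation to DShapley, and it sets the rate at which further moments help. We have not determined the lower endpoint for $\kappa<4/3$, the exact range inside the excluded band, or the polynomial factor in Theorem 2. We have not treated a positive ridge penalty. Theorems 2 and 3 concern moment formulas and do not restrict algorithms that work directly with samples.

## Appendix A: Proofs

### A.1 Notation and three lemmas

We whiten the inputs, so that $\Sigma_X=I$. Multiplying $X$ by an independent sign changes neither (1) nor its even moments, so we also take $X$ symmetric. Then (A1) says $\mathbb Ee^{\theta^TX}\le e^{\kappa|\theta|^2/2}$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_r$ for the $L^r$ norm.

For positive semidefinite $A$, Hsu et al. (2012) prove
$$\mathbb P\big(X^TAX>\kappa(\operatorname{tr}A+2\|A\|_F\sqrt t+2\|A\|t)\big)\le e^{-t}.$$
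Consequently,
$$\|(X^TAX-\kappa\operatorname{tr}A)_+\|_r\le C_r\sqrt p\,\|A\|. \tag{2}$$
We also use Vershynin (2012, Theorem 5.39). For an $N\times d$ matrix $B$ with independent isotropic rows satisfying (A1), with probability at least $1-2e^{-ct^2}$, all unit vectors $v$ satisfy $\big||Bv|-\sqrt N\big|\le C\sqrt d+t$.

**Lemma 4.** Suppose (A1) holds, $\kappa p\le(1-\delta/2)n$, and $\mathbb P(|v^TX|\le t)\le Lt$ for all unit $v$ and $t>0$, where $L=e^{2\sqrt n}$. For each integer $r\ge1$ and $n\ge n_0(\kappa,\delta,r)$, we have $\big\|\|R_n\|\big\|_r\le C_r/n$.

*Proof.* [Step 1] A crude moment bound. Let $\ell=5r$, $N=p-1+\ell\le n$ and $W=\sum_{i\le N}X_iX_i^T$. For $J\subset[N]$ of size $p-1$, let $\Gamma_J$ be the Gram determinant of those rows and $v_J$ a unit vector orthogonal to them. The Cauchy–Binet formula gives
$$\det W\,\operatorname{tr}W^{-1}=\sum_J\Gamma_J,\qquad p\det W=\sum_J\Gamma_J\sum_{i\in[N]\setminus J}(v_J^TX_i)^2 .$$
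Thus $\|R_n\|\le p/\min_J\sum_{i\in[N]\setminus J}(v_J^TX_i)^2$. There are at most $p^\ell$ sets $J$, so $\mathbb P(\|R_n\|>p/t^2)\le(pLt)^\ell$. Integrating gives $\big\|\|R_n\|\big\|_{2r}\le C_rp^3L^2$.

[Step 2] We show $\mathbb P(\|R_n\|>C/n)\le Ce^{-cn}$. This follows from Webb and Lynch-Davies (2027, Theorem 1.1), but the form we need has a short direct proof.

Set aside $n_2=\lfloor\delta n/4\rfloor$ rows. The other $n_1$ rows satisfy $\kappa p/n_1\le1-\delta/4$. Let $W=\sum_{i\le n_1}X_iX_i^T$ and $W'=W-X_1X_1^T$. For a small constant $\epsilon$, put $G=(W'+\epsilon nI)^{-1}$, $\tau=\operatorname{tr}G$ and $H=X_1^TGX_1$. The Sherman–Morrison formula and (2) give
$$\frac p{n_1}\ge\frac{\mathbb E\operatorname{tr}[(W+\epsilon nI)^{-1}W]}{n_1}=\mathbb E\frac H{1+H}\ge\mathbb E\frac{H-(H-\kappa\tau)_+}{1+\kappa\tau}\ge\mathbb E\frac{\tau}{1+\kappa\tau}-\frac C{\epsilon\sqrt n}.$$
For large $n$ it follows that $\mathbb E(1+\kappa\tau)^{-1}\ge\delta/5$, so $\mathbb P(\tau\le10/\delta)\ge\delta/10$. Changing one row changes $\tau$ by at most $1/(\epsilon n)$. By McDiarmid's inequality, $\tau\le12/\delta$ with probability at least $1-2e^{-2\epsilon^2n}$.

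On this event, the eigenvectors of $W'$ with eigenvalue at most $\epsilon n$ span a space $F$ of dimension at most $24\epsilon n/\delta$. Let $B$ be the matrix of reserved rows, which is independent of $F$. If $\epsilon$ is small enough, then with probability at least $1-Ce^{-cn}$ we have $\|B\|\le C\sqrt n$ and $|Bv|\ge\frac12\sqrt{n_2}|v|$ on $F$.

A unit vector within a small constant distance $c_1$ of $F$ therefore has $|Bv|^2\ge cn$. Every other unit vector has $v^TW'v\ge\epsilon c_1^2n$. This proves the claim.

[Step 3] By Cauchy–Schwarz, $\big\|\|R_n\|\big\|_r\le C/n+C_rp^3e^{4\sqrt n}e^{-cn/(2r)}\le C_r/n$. ∎

Until Sec. A.4 we assume $\lambda\le1-\delta$, so Lemma 4 applies to all $n\ge q-3$ once $q$ is large. We write $Z\prec t$ if, for each $r$, $\|Z\|_r\le C_rt$ once $q$ is large in terms of $\kappa,\delta,r$. Such bounds multiply by Hölder's inequality. Each proof uses finitely many $r$.

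Let $\varphi_+$ be $\varphi$ with $2\sigma^2-e^{*2}$ replaced by its absolute value. Put
$$w_n=\varphi_+(n)/n,\qquad \psi(a)=\varphi(1/a)/a,\qquad \Delta_n=\mathbb E[b_n\psi(a_n)],$$
so that $\nu_P=\frac1m\sum_n\Delta_n$. We have
$$\varphi'(t)=-D\,\frac{(2\sigma^2-e^{*2})t+De^{*2}}{(t+D)^3}.$$
Hence, for a helpful or harmful point and $t\ge q-1-\kappa p$,
$$\varphi\text{ has constant sign},\qquad|\varphi|\text{ is nonincreasing},\qquad\varphi_+/3\le|\varphi|\le\varphi_+ . \tag{3}$$
In the harmful case, the last claim uses $(e^{*2}-2\sigma^2)t\ge2D\sigma^2$.

Fix $P\in\mathcal P_\kappa$ and $n\ge q-2$. Write $R,a,b$ for $R_n,a_n,b_n$, and $Q,\bar a,\bar b$ for their means. Let $X$ be independent of $R$, with any symmetric law in $\mathcal P_\kappa$. Define
$$H=X^TRX,\quad\omega=(1+H)^{-1},\qquad\bar H=X^TQX,\quad\bar\omega=(1+\bar H)^{-1}.$$

**Lemma 5.** The following hold uniformly in $u$.

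(i) $R_{ij}-Q_{ij}\prec n^{-3/2}$ and $\big(H-\frac{\kappa p}{n-\kappa p}\big)_+\prec\eta$.

(ii) If $X\sim P$, then
$$\|nQ\,\mathbb E[\bar\omega XX^T]-I\|\le C\eta,\qquad\bar a=n\,\mathbb E[\bar\omega^2(u^TRX)^2]+O(\eta/n). \tag{4}$$

(iii) For every point with $x^*\neq 0$,
$$\Delta_n=\bar b\psi(\bar a)+O(\eta w_n)=g_n\varphi(t_n)+O(\eta w_n)$$
for some $t_n\in[n-\kappa p,n]$ and $g_n\in[1/n,\,n/(n-\kappa p)^2]$.

*Proof.* [Step 1] Fluctuations. Adding the row $X$ changes $R$ to $R_+=R-\omega RXX^TR$. By Lemma 4 and (A1), the corresponding changes in $a$ and $b$ are
$$\begin{aligned}a_+-a&=-\omega(u^TRX)^2\prec n^{-2},\\ b_+-b&=-2\omega(u^TRX)(u^TR^2X)+\omega^2(u^TRX)^2X^TR^2X\prec n^{-3}.\end{aligned} \tag{5}$$
Reveal the $n$ rows one at a time. Each martingale difference $d_i$ has $L^r$ norm at most twice that of the change caused by deleting row $i$. Burkholder's inequality $\|\sum d_i\|_r^2\le C_r\sum\|d_i\|_r^2$ for $r\ge2$, with (5) at size $n-1$, gives
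$$a-\bar a\prec n^{-3/2},\qquad b-\bar b\prec n^{-5/2}. \tag{6}$$
Polarization gives the first part of (i). Conditioning on $X$ gives $H-\bar H\prec pn^{-3/2}\le C\eta$, and hence $\omega-\bar\omega\prec\eta$.

[Step 2] The two equations. Let $X\sim P$. Exchangeability and $R_+X=\omega RX$ give
$$I=(n+1)\mathbb E[\omega RXX^T],\qquad\mathbb ER_+=(n+1)\mathbb E[\omega^2RXX^TR].$$
Test these identities against unit vectors. Since $v^TRX\prec1/n$ and $v^TX\prec1$, replacing $\omega$ by $\bar\omega$ costs $O(\eta)$ in the first and $O(\eta/n)$ in the second. In the first, $R$ then averages to $Q$, because $\bar\omega$ depends only on $X$. In the second, $\mathbb Ea_+=\bar a+O(n^{-2})$. This proves (ii).

[Step 3] Bounds on $\bar a$ and $\bar b$. Jensen's inequality gives $nQ\succeq I$. So (4) implies $(nQ)^{-1}=\mathbb E[\bar\omega XX^T]+O(\eta)$. Let $\bar\tau=\operatorname{tr}Q$, which is at most $C$ by Lemma 4. We have
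$$\bar\omega\ge(1+\kappa\bar\tau)^{-1}-(\bar H-\kappa\bar\tau)_+,$$
and $(\bar H-\kappa\bar\tau)_+\prec\eta$ by (2). Therefore
$$nQ\preceq(1+\kappa\bar\tau+C\eta)I .$$
Taking traces gives $\bar\tau\le(1+C\eta)p/(n-\kappa p)$. Together with (2) and Step 1, this proves the rest of (i). Substituting back gives
$$\frac1n\le\bar a\le\frac{1+C\eta}{n-\kappa p}.$$
The same lower bound on $\bar\omega$, used in the second part of (4), gives $\bar a\ge n(1-\kappa p/n)^2\bar b-C\eta/n$. Also $\bar b\ge\mathbb Ea^2\ge\bar a^2$. Hence
$$\frac1n\le\frac{\bar b}{\bar a}\le\frac{(1+C\eta)n}{(n-\kappa p)^2}.$$

[Step 4] Expansion. We have $\psi(t)=D(2\sigma^2-e^{*2}+\sigma^2Dt)/(1+Dt)^2$. Differentiating shows that, for $j\le2$,
$$|\psi^{(j)}(t)|\le Ct^{-j}\,n^2w_n\max\{nt,(nt)^{-2}\}.$$
Moreover $na\prec1$ and $1/(na)\le u^TR^{-1}u/n\prec1$, and likewise for $a_+$. It follows that
$$\sup_t|\psi^{(j)}(t)|\prec n^{j+2}w_n, \tag{7}$$
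where $t$ ranges over the interval spanned by $a$, $\bar a$ and $a_+$.

Expand $b\psi(a)$ about $(\bar a,\bar b)$. The linear terms have mean zero, and the remainder is $\prec w_n/n$ by (6) and (7). Finally, $\bar b\psi(\bar a)=(\bar b/\bar a)\varphi(1/\bar a)$. By Step 3, relative changes of size $O(\eta)$ move $1/\bar a$ and $\bar b/\bar a$ into the stated intervals. These changes cost $O(\eta w_n)$, because $|t\varphi'(t)|\le C\varphi_+(t)$. ∎

The next lemma evaluates the examples for Theorems 1 and 2. Let $u_1,\dots,u_p$ be the standard basis.

**Lemma 6.** Let $Z=(\xi_1,\xi_2,\sqrt s\,G)$, where $s\in[0,\kappa]$ and $G\sim\mathcal N(0,I_{p-2})$ is independent of $(\xi_1,\xi_2,s)$. Suppose that $Z$ is isotropic and satisfies (A1), and that changing the sign of either $\xi_i$ preserves the law of $(\xi_1,\xi_2,s)$. Let $P$ be the law of
$$X=\sqrt{1-q^{-2}}\,Z+G'/q,$$
with $G'$ an independent standard Gaussian vector. Then $P\in\mathcal P_\kappa$.

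For $n\ge q-1$, the equation $\mathbb E\frac{s\tau}{1+s\tau}=p/n$ has a unique positive solution, and $\tau\le p/(n-\kappa p)$. Put $\omega_s=(1+s\tau)^{-1}$. In the direction $u=u_i$,
$$\Delta_n=V_i\frac{\varphi(T_i)}{T_i}+O(\eta w_n),\qquad T_i=n\mathbb E[\omega_sZ_i^2],\qquad V_i=1+\frac{\mathbb E[\omega_s(1-\omega_s)Z_i^2]}{\mathbb E[s\omega_s^2]}, \tag{8}$$
and $T_i\in[n-\kappa p,n]$.

*Proof.* The smoothing preserves isotropy and (A1). It gives (A2) because $q\le e^{\sqrt q}$. Since $\mathbb Es=1$, the function $\Psi(t)=\mathbb E\frac{st}{1+st}$ satisfies $\Psi(t)\ge t/(1+\kappa t)$ and $\Psi'(t)\ge(1+\kappa t)^{-2}$. This proves the claims about $\tau$. It also gives $1-\kappa p/n\le\omega_s\le1$, and hence the range of $T_i$.

By symmetry, $Q$ is diagonal and its last $p-2$ entries are equal. Put $\tau'=pQ_{33}\le C$. We have $|G|^2-p\prec\sqrt p$, and $v^T(X-Z)\prec1/q$ for unit $v$. Thus $\bar H-s\tau'\prec\eta$.

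The $(3,3)$ entry of the first equation in (4) now gives $\Psi(\tau')=p/n+O(\eta)$. Therefore $\tau'=\tau+O(\eta)$ and $\bar\omega-\omega_s\prec\eta$. The $(i,i)$ entry then gives $1/\bar a=T_i(1+O(\eta))$.

The second equation in (4) becomes
$$\frac{\bar a}n=\sum_j\mathbb E[R_{ij}^2]\,\mathbb E[\omega_s^2Z_j^2]+O(\eta/n^2).$$
For $j\ge3$, we have $\mathbb E[\omega_s^2Z_j^2]=\mathbb E[s\omega_s^2]\ge\delta^2$. Lemma 5(i) gives $\mathbb ER_{ii}^2=\bar a^2+O(n^{-3})$, and $\mathbb ER_{ij}^2=O(n^{-3})$ for $j\in\{1,2\}\setminus\{i\}$. Since $\bar b=\sum_j\mathbb ER_{ij}^2$,
$$\frac{\bar a}n=\bar a^2\,\mathbb E[\omega_s^2Z_i^2]+(\bar b-\bar a^2)\,\mathbb E[s\omega_s^2]+O(\eta/n^2).$$
Dividing by $\bar a^2$ gives $\bar b/\bar a^2=V_i+O(\eta)$. Lemma 5(iii) completes the proof. ∎

### A.2 Proof of Theorem 1

[Step 1] The bounds. By (3), the main term in Lemma 5(iii) has the sign of $\varphi$ and satisfies
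$$\frac{w_n}3\le\frac{|\varphi(n)|}n\le g_n|\varphi(t_n)|\le\frac{n\,|\varphi(n-\kappa p)|}{(n-\kappa p)^2}.$$
Summing over $n$ proves (a).

[Step 2] The endpoint $\Phi(\kappa p)$. In Lemma 6, let $s=\kappa$ with probability $1/\kappa$ and $s=0$ otherwise. Then $\tau=p/(n-\kappa p)$, $\omega_\kappa=1-\kappa p/n$ and $\omega_0=1$. For any admissible $(\xi_1,\xi_2)$, such as two independent signs, we get
$$T_3=n-\kappa p,\qquad V_3=\frac n{n-\kappa p}.$$
Summing (8) gives $\nu_P=(1+O(\eta))\Phi(\kappa p)$ in the direction $u_3$.

[Step 3] The endpoint $\Phi(0)$. Suppose $\kappa\ge4/3$ and put $\pi_0=1-1/\kappa$. With independent random signs, take
$$\xi_1=\pm\pi_0^{-1/2}\mathbb 1(s=0),\qquad\xi_2=\pm1 .$$
Since $1/\pi_0\le3\kappa$ and $(2j)!\ge3^{j-1}2^jj!$ for $j\ge1$,
$$\mathbb Ee^{t\xi_1}=1+\sum_{j\ge1}\frac{\pi_0^{1-j}t^{2j}}{(2j)!}\le e^{\kappa t^2/2}.$$
Given $(s,\xi_1)$, the remaining coordinates are independent and centered, with variance proxy at most $\kappa$. Hence (A1) holds.

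Now $T_1=n$ and $V_1=1$, so $\nu_P=(1+O(\eta))\Phi(0)$ in the direction $u_1$. The integrand in (1) is continuous in $u$ and bounded in absolute value by $(2\sigma^2+e^{*2})\|R_n\|$. Thus $\nu_P$ is continuous on the unit sphere and takes all intermediate values. ∎

### A.3 Proof of Theorem 2

Both bounds use the Poisson kernel identity
$$\frac1{1+\frac{\lambda}{1-\lambda}\cdot\frac{1-\cos z}2}=\sqrt{1-\lambda}\,\Big(1+2\sum_{j\ge1}\rho(\lambda)^j\cos jz\Big),\qquad0<\lambda<1. \tag{9}$$
Note that $\rho(\lambda)=\lambda/(1+\sqrt{1-\lambda})^2$ lies in $[\lambda/4,\lambda]$.

[Step 1] Polynomial approximation. Put $h=\lambda/(1-\lambda)$. The function $\cos jz$ is a polynomial of degree $j$ in $t=h(1-\cos z)/2$. The $j$-th cosine coefficient of the square of (9) is at most $C(j+1)\rho^j$.

Truncating these two series gives polynomials $F_1$ and $F_2$ of degrees at most $k-1$ and $k-2$, with $F_2=0$ if $k=1$. On $[0,h]$ they satisfy
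$$|(1+t)^{-1}-F_1(t)|\le C\rho^k,\qquad|(1+t)^{-2}-F_2(t)|\le Ck\rho^{k-1}.$$
Their coefficients are bounded by $C_k$, because $\rho\le\min(h,1)$. So both bounds extend to all $t\ge0$ after adding $C_k(t-h)_+(1+t)^k$.

[Step 2] The upper bound. Since $\mathcal E_k\le1$ and $\eta\ge1/q$, we may assume that $q$ is large in terms of $k$. Let $P,P'\in\mathcal P_\kappa$ have matching moments. The mixtures $P_t=(1-t)P+tP'$ also belong to $\mathcal P_\kappa$. Differentiating the product measure gives
$$\frac d{dt}\Delta_n(P_t)=n\,(\mathbb E_{X\sim P'}-\mathbb E_{X\sim P})\,\mathbb E_R\big[b_+\psi(a_+)-b\psi(a)\big],$$
where $R$ is formed from $n-1$ rows with law $P_t$.

By (5) and (7), the bracket equals $\omega A+\omega^2B$ plus a remainder $\prec w_n/n^2$. Here
$$\begin{aligned}A&=-b\psi'(a)(u^TRX)^2-2\psi(a)(u^TRX)(u^TR^2X)\prec w_n/n,\\ B&=\psi(a)(u^TRX)^2X^TR^2X\prec pw_n/n^2\le\lambda w_n/n .\end{aligned}$$
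Given $R$, the expression $F_1(H)A+F_2(H)B$ is a polynomial in $X$ of degree at most $2k$. Its expectations under $P$ and $P'$ are therefore equal.

Lemma 5(i) gives $(H-h)_+\prec\eta$, since $\kappa p/(n-1-\kappa p)\le h+C/q$. Step 1 now yields
$$\Big|\frac d{dt}\Delta_n(P_t)\Big|\le(C\rho^k+C\lambda k\rho^{k-1}+C_k\eta)w_n\le(Ck\rho^k+C_k\eta)w_n .$$
Integrate over $t$ and sum over $n$. Theorem 1 and (3) give $|\nu_P|\ge\frac cm\sum_nw_n$, which proves the upper bound.

[Step 3] Two laws with matching moments. For $0\le i<2k$, let $s_i=\kappa(1-\cos(i\pi/k))/2$. Define
$$\Lambda f=\frac1{2k}\sum_{i=0}^{2k-1}(-1)^if(s_i).$$
Under the substitution $s=\kappa(1-\cos z)/2$, the functional $\Lambda$ sends $\cos jz$ to $1$ if $j$ is an odd multiple of $k$, and to $0$ otherwise. In particular, it annihilates polynomials of degree less than $k$.

Put $\alpha=(\kappa-1)/(\kappa^2k)$ and $\mu=\min(\kappa-1,1)$. Let the pair $(s,\zeta)$ equal

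- $(s_i,(-1)^i)$ with probability $\alpha/(2k)$ for each $i$;
- $(\kappa,0)$ with probability $1/\kappa-\alpha/2$;
- $(0,0)$ with probability $1-1/\kappa-\alpha/2$.

Then $\mathbb Es=1$ and $\mathbb E[\zeta f(s)]=\alpha\Lambda f$. With independent signs, set
$$\xi_1=\pm\sqrt{1+\mu\zeta},\qquad\xi_2=\pm\sqrt{1-\mu\zeta}.$$
Given $(s,\zeta)$, the coordinates of $Z$ are independent with variance proxy at most $\kappa$. So Lemma 6 applies and gives $P\in\mathcal P_\kappa$. Obtain $P'$ by exchanging the first two coordinates, or equivalently by replacing $\zeta$ with $-\zeta$.

Consider a monomial in $Z$ of degree at most $2k+1$. If some exponent is odd, its mean is zero under both laws. If it involves neither $\xi_1$ nor $\xi_2$, its two means are equal. In the remaining case, since $\zeta\in\{-1,0,1\}$, the difference of its means is a multiple of $\mathbb E[\zeta s^j]$ with $j\le k-1$. This is $\alpha\Lambda s^j=0$. Gaussian smoothing preserves these equalities.

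[Step 4] The values differ. The functional $\Lambda$ is supported on the $k+1$ distinct nodes $s_0,\dots,s_k$ and annihilates polynomials of degree less than $k$. It is therefore a multiple of the divided difference at these nodes.

The divided difference of $s\mapsto1/(s+y)$ is $(-1)^k/\prod_{i=0}^k(s_i+y)$. Differentiating at $y=1/\tau$ gives $\Lambda(\omega_s^2)=(\Lambda\omega_s)\sum_{i=0}^k\omega_{s_i}$. Since $\omega_{s_0}=1$,
$$\Lambda\big(\omega_s(1-\omega_s)\big)=-(\Lambda\omega_s)\sum_{i=1}^k\omega_{s_i}.$$
Put $\lambda_n=\kappa\tau/(1+\kappa\tau)$, which is at most $\lambda$. Identity (9) with $\lambda_n$ in place of $\lambda$ gives $\Lambda\omega_s\ge2\sqrt\delta\,\rho(\lambda_n)^k$.

Using $\omega_{s_i}\ge\delta$ and $\mathbb E[s\omega_s^2]\le1$, the quantities in (8) satisfy
$$T_1-T_2=2n\mu\alpha\Lambda\omega_s>0,\qquad V_2-V_1\ge2\mu\alpha k\delta\,\Lambda\omega_s\ge c\rho(\lambda_n)^k .$$
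By (3), $|\varphi(t)|/t$ is decreasing, so these two effects reinforce each other. We obtain
$$|\Delta_n(u_2)|-|\Delta_n(u_1)|\ge\big(c\rho(\lambda_n)^k-C\eta\big)w_n . \tag{10}$$

[Step 5] Summation. The equation for $\tau$ implies
$$\frac pn\le\frac\tau{1+\kappa\tau}+\alpha\kappa\tau\le\Big(1+\frac Ck\Big)\frac{\lambda_n}\kappa .$$
Thus $\lambda_n\ge\lambda/(1+C/k)$ in the window $q-1\le n\le(q-1)(1+1/k)$. The logarithmic derivative $d\log\rho/d\log\lambda=(1-\lambda)^{-1/2}$ is bounded on $(0,1-\delta]$. So $\rho(\lambda_n)^k\ge c\rho^k$ in this window.

Recall that $w_n=D(|2\sigma^2-e^{*2}|+D\sigma^2/n)/(n+D)^2$. In the window, $w_n\ge w_{q-1}/8$. For all $n\ge q-1$, the assumption $D\le q$ gives $w_n\le Cw_{q-1}q^2/n^2$.

The window contains at least $\min\{m-q+1,(q-1)/k\}$ terms of (1). It therefore carries at least a fraction $c/k$ of $\sum_nw_n$. Summing (10) gives
$$|\nu_P(u_2)|-|\nu_P(u_1)|\ge\Big(\frac ck\rho^k-C\eta\Big)\frac1m\sum_nw_n .$$
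By Lemma 5(iii) and (3), both absolute values are within constant factors of $\frac1m\sum_nw_n$. Also $\nu_P(u_2)=\nu_{P'}(u_1)$. Rotating both laws so that $u_1$ is the direction of the given point proves the lower bound. ∎

### A.4 Proof of Theorem 3

[Step 1] Construction. Put $\pi_0=1/((1-\delta/2)\kappa)$, which is less than one because $(1-\delta)\kappa\ge q/p>1$. Let $s$ be uniform on $[(1-\delta)\kappa,\kappa]$ with probability $\pi_0$, and zero otherwise. Then $\mathbb Es=1$.

Let $s'$ follow the $k$-node Gauss quadrature rule for the law of $s$. It has the same moments as $s$ through order $2k-1\ge k$. Its nodes lie in the open interval $(0,\kappa)$, so $s'\ge c_k>0$. For $k=1$, we have $s'=1$.

Let $P$ be the law of $\sqrt{(1-\varepsilon)s+\varepsilon}\,G$, with $G\sim\mathcal N(0,I_p)$ independent of $s$. Define $P'$ in the same way from $s'$. These laws are isotropic and have matching moments through order $2k+1$. Their conditional variances lie in $[\varepsilon,\kappa]$, so both satisfy (A1) and (A2).

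[Step 2] The value under $P$. Take $n=q-1$ rows. The expected number with $s>0$ is at most $(1-\delta/2)p$. With probability tending to one, there are at most $(1-\delta/4)p$ such rows.

Let $\Pi$ project onto the orthogonal complement of their span. By rotational invariance, $|\Pi u|^2\ge\delta/8$ with probability tending to one. Put $v=\Pi u/|\Pi u|$. Given the values of $s$, the other rows are $\mathcal N(0,\varepsilon I)$ and independent of $v$. Hence $v^TR_n^{-1}v\le2\varepsilon q$ with probability tending to one. On these events, Cauchy–Schwarz gives
$$a_n\ge\frac{(u^Tv)^2}{v^TR_n^{-1}v}\ge\frac\delta{16\varepsilon q}\ge1 .$$
Since $b_n\ge a_n^2$, $D\ge1$ and $e^{*2}\le2\sigma^2$, the integrand in (1) is then at least $\sigma^2a_n/4$. All the integrands are nonnegative, so
$$m\nu_P\ge\frac{c\sigma^2}{\varepsilon q}.$$

[Step 3] The value under $P'$. The integrand in (1) is positive and at most
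$$\frac{2\sigma^2Db_n}{1+Da_n}\le2\sigma^2\min\{\|R_n\|,D\|R_n\|^2\}.$$
Since $s'\ge c_k$, we have $R_n\preceq C_kR_n^G$, where $R_n^G$ is built from standard Gaussian rows.

For $p+2\le n<2q$, the inverse Wishart mean gives $\mathbb E\|R_n^G\|\le p/(n-p-1)\le q$. For $n\ge2q$, Lemma 4 with $\kappa=1$ gives $\mathbb E\|R_n^G\|^2\le C/n^2$. Summing and using $D\le q$, we get $0<m\nu_{P'}\le C_k\sigma^2q^2$. Together with Step 2, this proves the theorem. ∎
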